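# Linear and Nearly Linear Bayes Estimates for Poisson Point Processes

Claude

*Autonomous unpublished manuscript*

**Summary.** A random measure is called block gamma if, apart from a nonrandom component, it is obtained by spreading a weighted gamma random measure in fixed proportions over the blocks of a partition. If the intensity measure of a Poisson point process has a prior with finite mean, then its Bayes estimate is linear in the data exactly when the prior is block gamma. The main result is that this characterization is stable, with no dependence on the dimension. Suppose that the prior satisfies two moment bounds and has a pair correlation function off the diagonal. Suppose also that, for every set, the best linear estimate of its intensity comes within $\rho$ of the Bayes risk. Then the covariance, the Bayes estimate and the generating functional of the data are within a constant times $\rho^{1/4}$ of those of a single block gamma prior. The constant depends only on the moment bounds and the sample size, and the exponent cannot be improved. The proof rests on a stability theorem for conditional expectation operators.

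## 1. Introduction and Preliminaries

### 1.1. Introduction

Lo (1982) showed that the weighted gamma priors are conjugate for the intensity measure $\nu$ of a Poisson point process. Under these priors the Bayes estimate of $\nu$ is linear in the data. It does no smoothing, however: an observed point raises the estimate at that point and nowhere else. The Bayes linear estimates of Clevenson and Zidek (1977) do smooth, but they are only known to be best among linear rules. With Gaussian observations there is no conflict, since every covariance belongs to a prior whose Bayes estimate is linear. For Poisson observations one would like to know which priors have this property. As a prior is never specified exactly, it matters still more which priors have it approximately.

The exact question has been studied in several forms. Johnson (1957) characterized the gamma prior for one Poisson mean, and Diaconis and Ylvisaker (1979) treated exponential families when the data have a scalar coefficient. For Poisson vectors, Brown and Farrell (1985) found the admissible linear rules, and Dytso, Fauss and Poor (2020) studied the linear Bayes rules. For exchangeable sequences, Sariev and Savov (2024) showed that the replacement kernel of a Pólya urn must essentially be a conditional distribution; see also Berti et al. (2023).

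Less is known about the approximate question. The stability estimates of Dytso and Poor (2020) and of Dytso, Fauss and Poor (2020) are finite dimensional, and start from a Bayes estimate close to that of a given gamma prior. When the linear rule is arbitrary, the gamma prior has to be found. The object of this study is to find it, with an error that does not depend on the sample space.

In Sect. 2 we define the block gamma priors. In Sect. 3 we show that they are the only priors with finite mean and a linear Bayes estimate. This is the point process counterpart of the exact results above.

The main results are in Sects. 4 and 5. In Sect. 4 we consider a positive semidefinite operator $B$ on a finite probability space such that

$$\Big|\int (g\,Bf-f\,Bg)\,Bh\Big|\le\varepsilon\qquad\text{whenever } |f|,|g|,|h|\le1 .$$

We prove that $B$ is within $C\varepsilon^{1/2}$ of a weighted conditional expectation in the $L^\infty\to L^1$ norm, where $C$ is an absolute constant. For $\varepsilon=0$ this is a characterization of the kind given by Moy (1954).

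In Sect. 5 we deduce the stability theorem. Let $\rho$ be the largest excess risk of the best linear estimate of $\nu(A)$, over all sets $A$. If the prior satisfies the moment bounds (5.1) with constant $L$ and the pair correlation condition (5.2), then it is within $CL^2\rho^{1/4}$ of a block gamma prior in the three senses named in the Summary. An example shows that $1/4$ is the best exponent. For a sample of size $n$ the theorem is applied to $n\nu$, so its constant grows with $n$. Section 6 gives applications to smooth priors and to the Dirichlet process.

Two ideas in Sect. 4 are borrowed. The first is to improve and then remove a smallest poorly connected set. Kun (2016) used it to decompose bounded degree graphs with an approximate spectral gap into expanders. The second is the self-correction of Blum, Luby and Rubinfeld (1993), with the Fourier analysis of Bellare et al. (1996). It allows us to treat operators that have entries of both signs and no bound on their row sums. A related dimension-free theorem, for approximate $C^*$-algebras in operator norm, is due to Kitaev (2024).

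### 1.2. Some Preliminaries on Covariance Operators

Let $X$ be a complete separable metric space. Let $\nu$ be a random finite measure on $X$ with prior $\Pi$ and mean $m=\mathbb E\nu$, where $0<m(X)<\infty$. Given $\nu$, let $N$ be a Poisson point process with intensity measure $\nu$. A sample of size $n$ enters the posterior only through its sum, whose intensity is $n\nu$. We therefore take $n=1$.

Sets and functions are Borel, and $f,g,h$ are bounded and real unless stated otherwise. We write $\nu(f)=\int f\,d\nu$ and $\langle f,g\rangle=m(fg)$, and $\|\cdot\|_1$ is the norm of $L^1(m)$. Conditional expectation given a $\sigma$-field $\mathcal G$, under $m/m(X)$, is denoted by $E_{\mathcal G}$. The constants implied by $\lesssim$ and $O(\cdot)$ are absolute.

For a complex function $z$ with $|z|\le1$, let $z^N$ be the product of $z(x)$ over the points of $N$, counted with multiplicity. Then

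$$\mathbb E(z^N\mid\nu)=e^{-\nu(1-z)},\qquad \mathbb E(N(h)z^N\mid\nu)=\nu(zh)\,e^{-\nu(1-z)}. \tag{1.1}$$

Suppose that $\mathbb E\nu(X)^3<\infty$, and let $c=\mathbb E(\nu\otimes\nu)-m\otimes m$. The *covariance operator* $B$ is defined by

$$\langle g,Bf\rangle=\operatorname{Cov}(\nu(f),\nu(g)).$$

Let $\psi$ be the density of $A\mapsto\mathbb E[\nu(A)\nu(X)]$ with respect to $m$. By Jensen's inequality, $m(\psi^2)\le\mathbb E\nu(X)^3$. The marginals of $|c|$ are at most $(\psi+m(X))m$, and $|Bf|\le(\psi+m(X))\|f\|_\infty$. Thus $Bf\in L^2(m)$, and we may put

$$D(f,g,h)=\mathbb E\big[(\nu(f)-m(f))\nu(g)\nu(h)-\nu(gBf)\nu(h)-\nu(g)\nu(hBf)\big].$$

Expanding about the means shows that $D(f,g,h)$ is the third central moment of $\nu(f),\nu(g),\nu(h)$ minus $m(g\,Bf\,Bh)+m(h\,Bf\,Bg)$. The central moment is symmetric, so

$$D(g,f,h)-D(f,g,h)=\int(g\,Bf-f\,Bg)\,Bh\,dm. \tag{1.2}$$

For an operator $H$ we use the norm

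$$\|H\|=\sup\{|\langle g,Hf\rangle|:\ |f|,|g|\le1\}=\sup_{|f|\le1}\|Hf\|_1 .$$

Functions act by multiplication, and $[u,H]=uH-Hu$. The right side of (1.2) equals $\langle g,[u,B]f\rangle$ with $u=Bh$.

Fix a smooth nondecreasing function $\varphi$ with $\varphi=0$ on $(-\infty,0]$, $\varphi=1$ on $[1,\infty)$ and $\varphi'(1/2)>0$. The following two facts are standard.

**Proposition 1.1.** (a) *If $f_1,\dots,f_k$ have disjoint supports, $g_1,\dots,g_k$ have disjoint supports, and all are bounded by one, then $\sum_i|\langle g_i,Hf_i\rangle|\le\|H\|$. In particular, restricting $H$ to diagonal blocks does not increase its norm.*

(b) *If $X$ is finite and $u$ is real, then $\|[\varphi(u),H]\|\lesssim\|[u,H]\|$.*

*Proof.* (a) Change the signs of the $g_i$ so that all terms are nonnegative. Then average $\langle\sum\xi_ig_i,H\sum\xi_jf_j\rangle$ over independent fair signs $\xi_i$.

(b) Write $\varphi'(y)=\int e^{ity}\phi(t)\,dt$ with $\phi$ integrable. The matrix of $[\varphi(u),H]$ is that of $[u,H]$ multiplied entrywise by

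$$\int_0^1\!\!\int e^{itsu(x)}e^{it(1-s)u(y)}\phi(t)\,dt\,ds .$$

Multiplying entries by a product $a(x)a'(y)$ with $|a|,|a'|\le1$ does not increase the norm. Apply this to real and imaginary parts and integrate. □

## 2. The Block Gamma Priors

**Definition 2.1.** Let $\mathcal G$ be a $\sigma$-field of Borel sets and let $b\ge0$ be finite and $\mathcal G$-measurable. The *block gamma prior* $\Gamma(m,\mathcal G,b)$ is the law with Laplace transform

$$\mathbb Ee^{-\nu(g)}=\exp\Big\{-\int b^{-1}\log(1+bE_{\mathcal G}g)\,dm\Big\},\qquad \operatorname{Re}g\ge0, \tag{2.1}$$

where the integrand is read as $E_{\mathcal G}g$ on $\{b=0\}$.

To construct it, let $\gamma$ be a weighted gamma random measure on $\{b>0\}$ with shape $m/b$ and scale $b$. If the shape is only $\sigma$-finite, $\gamma$ is a sum of independent pieces. Using a regular version of $E_{\mathcal G}$, put $\nu(g)=\gamma(E_{\mathcal G}g)+m(g1_{\{b=0\}})$.

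When $\mathcal G$ is the whole Borel field we obtain Lo's prior. When $\mathcal G$ is generated by a finite partition, the blocks receive independent gamma masses, each spread over its block in proportion to $m$.

**Proposition 2.1.** *The prior $\Gamma(m,\mathcal G,b)$ has mean $m$. Its total mass has finite variance exactly when $m(b)<\infty$, and its covariance operator is then $bE_{\mathcal G}$. Its Bayes estimate $\mathbb E(\nu(f)\mid N)$ is*

$$\hat\nu_{\mathcal G,b}(f)=m\Big(\frac f{1+b}\Big)+N\Big(\frac{b\,E_{\mathcal G}f}{1+b}\Big). \tag{2.2}$$

*Proof.* The moments follow by differentiating (2.1), which also gives

$$\mathbb E[\nu(f)e^{-\nu(g)}]=m\Big(\frac{E_{\mathcal G}f}{1+bE_{\mathcal G}g}\Big)\,\mathbb Ee^{-\nu(g)} .$$

Let $h=bE_{\mathcal G}f/(1+b)$, $0\le z\le1$ and $g=1-z$. Then

$$E_{\mathcal G}(f-zh)=(1+bE_{\mathcal G}g)\,E_{\mathcal G}f/(1+b).$$

By (1.1), $\nu(f)-\hat\nu_{\mathcal G,b}(f)$ is orthogonal to every such $z^N$. Uniqueness of Laplace transforms gives (2.2). □

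The next lemma is how these priors will be recognized.

**Lemma 2.1.** *Let $\Pi$ have mean $m$, and let $\mathcal G,b$ be as above with $m(b)<\infty$. Let $g$ be complex with $\operatorname{Re}g\ge0$. Suppose that*

$$\big|\mathbb E\big[\{\nu(f+tg\,bE_{\mathcal G}f)-m(f)\}e^{-t\nu(g)}\big]\big|\le\theta$$

*for $0\le t\le1$ and all complex $f$ with $|f|\le|g|$. Then $\mathbb Ee^{-\nu(g)}$ is within $\theta$ of the right side of (2.1).*

*Proof.* Take $f_t=g/(1+tbE_{\mathcal G}g)$. Then $|f_t|\le|g|$ and $f_t+tg\,bE_{\mathcal G}f_t=g$. Hence $\Phi(t)=\mathbb Ee^{-t\nu(g)}$ satisfies $|\Phi'(t)+m(f_t)\Phi(t)|\le\theta$. The number

$$m(f_t)=m\big(E_{\mathcal G}g/(1+tbE_{\mathcal G}g)\big)$$

has nonnegative real part. So $\Phi(1)$ is within $\theta$ of $\exp\{-\int_0^1m(f_t)\,dt\}$, which is the right side of (2.1). □

## 3. The Priors with Linear Bayes Estimates

**Definition 3.1.** The Bayes estimate is *linear* if for each set $A$ there are a constant $a$ and a real function $h$, not necessarily bounded, such that $\mathbb E(\nu(A)\mid N)=a+N(h)$ a.s.

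**Lemma 3.1.** *Suppose that $\mathbb E\nu(X)^3<\infty$ and that the right side of (1.2) always vanishes. Then $B=bE_{\mathcal G}$ for some $\mathcal G$ and some $\mathcal G$-measurable $b\ge0$.*

*Proof.* Let $\mathcal G$ be the $\sigma$-field of sets $G$ with $1_G(x)=1_G(y)$ for $|c|$-almost all $(x,y)$. For $u=Bh$, the hypothesis says that the finite signed measure $(u(x)-u(y))\,c(dx,dy)$ is zero. Thus every $Bh$ is $\mathcal G$-measurable, including $b=B1$. For $G\in\mathcal G$,

$$\int_GBf\,dm=\iint1_G(x)f(y)\,dc=\iint1_G(y)f(y)\,dc=\int_Gbf\,dm .$$

Hence $Bf=bE_{\mathcal G}f$. Also $\int_Gb\,dm=c(G\times G)\ge0$, so $b\ge0$. □

**Theorem 3.1.** *A prior with finite mean has a linear Bayes estimate if and only if it is block gamma. In particular, linearity for one sample size implies linearity for every sample size.*

*Proof.* Proposition 2.1 gives one direction. For the other, let $\Pi_0(d\nu)\propto e^{-\nu(X)}\Pi(d\nu)$ be the posterior given that no point is observed. Use the subscript $0$ for quantities computed under $\Pi_0$. Note that $\mathbb E_0e^{\nu(X)}<\infty$, and that $m_0$ and $m$ have the same null sets.

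Let $f$ be simple, with Bayes estimate $a+N(h)$. Evaluation on $\{N=0\}$ gives $a=m_0(f)$. Evaluation on $\{N(X)=1\}$ gives $h=B_0f$ a.e. Now multiply by $z^N$, where $z=-g$ and $|g|\le1/4$, and use (1.1). We obtain

$$\mathbb E_0\big[\{\nu(f+gB_0f)-m_0(f)\}e^{-\nu(g)}\big]=0. \tag{3.1}$$

The expectations exist because

$$\big(\mathbb E_0[\nu(|h|)e^{\nu(X)/4}]\big)^2\le m_0(h^2)\,\mathbb E_0[\nu(X)e^{\nu(X)/2}]<\infty .$$

The same bound extends (3.1) to bounded $f$ and permits expansion in powers of $g$.

The quadratic term gives $D_0(f,g,g)=0$, so $D_0=0$ by polarization. By (1.2) and Lemma 3.1, $B_0=b_0E_{\mathcal G}$, with conditional expectation under $m_0$. Apply Lemma 2.1 to $\Pi_0$ with $\theta=0$ and $0\le g\le1/4$. This shows that $\Pi_0=\Gamma(m_0,\mathcal G,b_0)$.

A gamma variable $Y$ of scale one has $\mathbb Ee^Y=\infty$, so $b_0<1$ a.e. Since $\Pi(d\nu)\propto e^{\nu(X)}\Pi_0(d\nu)$,

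$$\mathbb Ee^{-\nu(g)}=\exp\Big\{-\int b_0^{-1}\log\frac{1-b_0+b_0E_{\mathcal G}g}{1-b_0}\,dm_0\Big\}.$$

This is (2.1) with $b=b_0/(1-b_0)$ and $m=m_0/(1-b_0)$. The change of measure has a $\mathcal G$-measurable density, so it leaves $E_{\mathcal G}$ unchanged. The last assertion holds because $\nu$ is block gamma exactly when $n\nu$ is. □

## 4. The Almost Averaging Operators

We now prove a stable form of Lemma 3.1. Its proof above does not adapt, because an operator of small norm can have entries of large total mass. The blocks cannot be read from the support of $c$.

Throughout this section $X$ is finite, every point has positive mass, and $B$ is self-adjoint and positive semidefinite on $L^2(m)$. Put $\omega(u)=\|[u,B]\|$. We assume that, for some $\varepsilon>0$,

$$\omega(Bh)\le\varepsilon\|h\|_\infty\qquad\text{for all }h. \tag{4.1}$$

The seminorm $\omega$ vanishes on constants and satisfies $\omega(uv)\le\|u\|_\infty\omega(v)+\|v\|_\infty\omega(u)$. Define

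$$\tau=\sqrt{\varepsilon/m(X)},\qquad\delta=\varepsilon/\tau=\tau m(X),\qquad\beta=B1,\qquad w=\beta_+m .$$

Note that $\|Bu-\beta u\|_1\le\omega(u)$. For sets, write $c(S,T)=\langle1_S,B1_T\rangle$ and $\partial T=c(T,T^c)$. If $\beta>0$ on $T$, then $\partial T=w(T)-c(T,T)$.

**Lemma 4.1.** *Let $|f|,|g|\le1$.*

(a) *If $f,g\ge0$, then $\langle g,Bf\rangle\ge-O(\delta)$.*

(b) *$\|(|Bf|-\beta_+)_+\|_1\lesssim\delta$. Consequently $|\langle g,Bf\rangle|\le w(|g|)+O(\delta)$ and $\omega(g)\le2w(|g|)+O(\delta)$.*

(c) *Let $\sigma_sf$ equal $1$ where $Bf>s\beta$ and $-1$ elsewhere, and let $\tilde f=\frac12\int_{-1}^1\sigma_sf\,ds$. Then*

$$\int_{-1}^1\omega(\sigma_sf)\,ds\lesssim\delta,\qquad\|Bf-\beta_+\tilde f\|_1\lesssim\delta .$$

*Proof.* Let $v=\varphi(-\beta/\tau)$. By (4.1) and Proposition 1.1(b), $\omega(v)\lesssim\delta$. Therefore

$$m(\beta_-)\le\delta-m(v^2\beta)\le O(\delta)-\langle v,Bv\rangle\lesssim\delta .$$

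Next let $0\le f\le1$ and $v=\varphi(-Bf/\tau)$. Again $\omega(v)\lesssim\delta$, and

$$m((Bf)_-)\le\delta-\langle v,Bf\rangle=\delta-\langle f,Bv\rangle\le O(\delta)-m(fv\beta)\lesssim\delta .$$

This proves (a). Applying it to $(1\pm f)/2$ gives the first assertion of (b), and the other two follow from it.

For (c), the function $2\varphi(B(f-s)/\tau)-1$ has $\omega\lesssim\delta$. It differs from $\sigma_sf$ only where $0<Bf-s\beta<\tau$. At a point with $\beta>0$, this happens for a set of $s$ of length at most $\tau/\beta$. So the $w$-measure of the exceptional set, integrated over $s$, is at most $\tau m(X)=\delta$. The first bound now follows from (b). Finally, $\beta_+\tilde f$ is $Bf$ truncated to $[-\beta_+,\beta_+]$, so (b) gives the second bound as well. □

For a partition $\mathcal P$ of $X$, put

$$B_{\mathcal P}=\sum_{P\in\mathcal P}1_PB1_P,\qquad\kappa(\mathcal P)=\|B-B_{\mathcal P}\|.$$

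**Lemma 4.2.** (a) *For any part $P_0$, $\kappa(\mathcal P)\le2\sum_{P\ne P_0}\partial P+O(\delta)$.*

(b) *Let $A\subset X$, and for each part $P$ let $U_P$ be one of $\emptyset$, $P\cap A$ and $P\setminus A$. Then $\sum_P\partial U_P\le\kappa(\mathcal P)+\omega(1_A)$.*

*Proof.* (a) If $|f|\le1_T$ and $|g|\le1_{T^c}$, then Lemma 4.1(a) gives

$$2\partial T-2\langle f,Bg\rangle=\langle1_T-f,B(1_{T^c}+g)\rangle+\langle1_T+f,B(1_{T^c}-g)\rangle\ge-O(\delta).$$

Thus the operator $1_TB1_{T^c}$ has norm at most $\partial T+O(\delta)$.

Let $r$ assign independent fair signs to the parts, and take $T=\{r=1\}$. Then $B_{\mathcal P}=\mathbb E\,rBr$, and $\|B-rBr\|\le4\partial T+O(\delta)$. Averaging gives $\kappa(\mathcal P)\le\sum_P\partial P+O(\delta)$. It remains to note that

$$\sum_{P\ne P_0}\partial P-\partial P_0=4\,\mathbb E\,c(T\setminus P_0,\,T^c\setminus P_0)\ge-O(\delta).$$

(b) Write $\partial U_P=c(U_P,P^c)+c(U_P,P\setminus U_P)$. The first terms add up to $\langle1_{\bigcup U_P},(B-B_{\mathcal P})1\rangle$. Each second term is zero or equals $\langle1_{P\cap A},[1_A,B]1_{P\setminus A}\rangle$. Apply Proposition 1.1(a). □

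The following lemma is the main step. It gives one partition that is almost invariant under $B$ and that almost resolves every almost invariant set.

**Lemma 4.3.** *There is a partition $\mathcal T=\{T_0,\dots,T_k\}$, with $\beta>0$ outside $T_0$, such that $\kappa(\mathcal T)+w(T_0)\lesssim\delta$ and*

$$\sum_{i\ge1}\min\{w(T_i\cap A),\,w(T_i\setminus A)\}\lesssim\delta+\omega(1_A)\qquad\text{for all }A\subset X. \tag{4.2}$$

*Proof.* Let $0<\lambda\le1/200$. The implied constants do not depend on $\lambda$ until it is fixed in Step 3.

*Step 1. Construction.* Take a maximal disjoint family of sets $S\subset\{\beta>0\}$ with $\partial S<-\frac\lambda4w(S)$. Giving these sets independent signs and using Lemma 4.1(b), we find $\sum c(S,S)\le\sum w(S)+O(\delta)$. Their total weight is therefore $O(\delta/\lambda)$. Let $R_1$ be the rest of $\{\beta>0\}$. Then

$$w(R_1^c)\lesssim\delta/\lambda,\qquad\partial T\ge-\tfrac\lambda4w(T)\quad\text{for all }T\subset R_1 .$$

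Suppose that $R_i$ has been defined and contains a nonempty set $S$ with $\partial S\le\frac\lambda4w(S)$. Let $S_i$ be such a set of least weight. Choose $T_i\subset R_i$ to minimize $\partial T+\lambda w(T\triangle S_i)$, and put $R_{i+1}=R_i\setminus T_i$. Comparison with $T=S_i$ gives

$$\lambda w(T_i\triangle S_i)\le\partial S_i-\partial T_i\le\tfrac\lambda4\{2w(S_i)+w(T_i\triangle S_i)\}.$$

So $w(T_i\triangle S_i)\le\frac23w(S_i)$. Hence $T_i$ is nonempty and $w(T_i)<2w(S_i)$. The process stops after some number $k\ge0$ of steps, and we set $T_0=R_{k+1}\cup R_1^c$.

For $i\ge1$, the choices of $T_i$ and of $S_i$ give respectively

$$\partial T_i\le\partial U+\lambda w(T_i\triangle U)\qquad\text{if }U\subset R_i, \tag{4.3}$$

$$\partial U\ge\tfrac\lambda4w(U)\qquad\text{if }U\subset T_i\text{ and }w(U)\le\tfrac12w(T_i). \tag{4.4}$$

The inequality in (4.4) also holds for $U=R_{k+1}$. Write $\kappa=\kappa(\mathcal T)$ and $e=\lambda\kappa+\delta/\lambda$. We shall prove that $\kappa\lesssim e$.

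*Step 2. A corrected partition.* Let $\xi,\xi'$ be independent and uniform on the group $\{-1,1\}^{k+1}$, and put $r_\xi=\sum_{i\ge0}\xi_i1_{T_i}$. By Lemma 4.1(c) there is $s\in[-\frac12,\frac12]$ such that $V_\xi=\sigma_sr_\xi$ satisfies $\mathbb E\,\omega(V_\xi)\lesssim\delta$. Define

$$p(x)=\Pr\{V_\xi(x)\ne r_\xi(x)\},\qquad q(x)=\Pr\{V_\xi(x)V_{\xi'}(x)\ne V_{\xi\xi'}(x)\}.$$

For each $x$, the map $\xi\mapsto r_\xi(x)$ is a character, so $q\le3p$. Since $1-2q=\mathbb E\,V_\xi V_{\xi'}V_{\xi\xi'}$, we also have $\omega(q)\lesssim\delta$.

Where $\beta>0$ and $V_\xi\ne r_\xi$, we have $r_\xi Br_\xi\le\beta/2$. Hence Lemma 4.1(b) gives, for every set $Z$,

$$\sum_{i\ge0}c(Z\cap T_i,T_i)=\mathbb E\int_Zr_\xi\,Br_\xi\,dm\le w(Z)-\tfrac12\int_Zp\,dw+O(\delta). \tag{4.5}$$

For $Z=X$ the left side is at least $m(\beta)-\kappa\ge w(X)-\kappa-O(\delta)$. Thus

$$w(p)\lesssim\kappa+\delta. \tag{4.6}$$

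For $t\in[\frac1{16},\frac18]$, the function $\varphi((q-t)/\lambda)$ has $\omega\lesssim\delta/\lambda$. It differs from $1_{\{q>t\}}$ only on $\{t<q<t+\lambda\}$. The average weight of this set over $t$ is at most $16\lambda\,w\{q>\frac1{16}\}\lesssim\lambda w(p)$. By (4.6) and Lemma 4.1(b), we can fix $t$ so that

$$G=\{q\le t\}\quad\text{satisfies}\quad\omega(1_G)\lesssim e .$$

Let $\hat V_x(\chi)$ be the Fourier coefficients of $\xi\mapsto V_\xi(x)$. Their squares add up to one, so

$$1-2q(x)=\sum_\chi\hat V_x(\chi)^3\le\max_\chi\hat V_x(\chi).$$

There is therefore a character $\chi_x$ with $\Pr\{V_\xi(x)\ne\chi_x(\xi)\}\le q(x)$. Put

$$W_\xi=\mathbb E_{\xi'}V_{\xi'}V_{\xi\xi'},\qquad Y_\xi=2\varphi(W_\xi+\tfrac12)-1 .$$

Then $\mathbb E\,\omega(Y_\xi)\lesssim\delta$. For $x\in G$ and every $\xi$, we have $\chi_x(\xi)W_\xi(x)\ge1-4q(x)\ge\frac12$. Hence $Y_\xi(x)=\chi_x(\xi)$ exactly on $G$.

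Let $\mathcal U$ be the partition into $G^c$ and the sets $\{x\in G:\chi_x=\chi\}$. By orthogonality of characters,

$$B_{\mathcal U}=1_{G^c}B1_{G^c}+\mathbb E\,1_GY_\xi BY_\xi1_G .$$

As $Y_\xi^2=1$ on $G$, it follows that

$$\kappa(\mathcal U)\le2\omega(1_G)+\mathbb E\,\omega(Y_\xi)\lesssim e. \tag{4.7}$$

Let $U_i$ be the part of $\mathcal U$ that belongs to the character $\xi\mapsto\xi_i$. Suppose that $x\in T_i$ and $p(x)\le1/48$. Then $q(x)\le1/16$, so $x\in G$. Distinct characters disagree with probability $1/2$, so $x\in U_i$. Thus

$$p>1/48\quad\text{on }T_i\setminus U_i,\qquad i\ge0. \tag{4.8}$$

Every point of $U_i\setminus T_i$ lies in some $T_j\setminus U_j$. So (4.6) and (4.8) give

$$\sum_{i\ge1}w(T_i\triangle U_i)\lesssim\kappa+\delta. \tag{4.9}$$

*Step 3. Two comparisons.* We cannot put $U=U_i$ in (4.3), because part of $U_i$ may have been used at earlier steps. We first show that this part is small.

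For $i\ge1$ let $Z_i=T_i\setminus U_i$, and let $Z=\bigcup_{i\ge1}Z_i$. Taking $U=T_i\cap U_i$ in (4.3) gives

$$w(Z_i)-c(Z_i,T_i)-c(Z_i,T_i\cap U_i)\le\lambda w(Z_i).$$

By (4.5) and (4.8), $\sum c(Z_i,T_i)\le\frac{95}{96}w(Z)+O(\delta)$. Since $Z_i$ is disjoint from $U_i$, Proposition 1.1(a) applied to $B-B_{\mathcal U}$ gives $\sum c(Z_i,T_i\cap U_i)\le\kappa(\mathcal U)$. Summing over $i$ and using $\lambda\le1/200$, we obtain $w(Z)\lesssim e$.

The set $F=\bigcup_{i\ge1}(U_i\setminus R_i)$ is contained in $Z\cup R_1^c$. Hence $\omega(1_F)\lesssim e$ by Lemma 4.1(b). Now take $U=U_i\cap R_i=U_i\setminus F$ in (4.3). Lemma 4.2(b), (4.7) and (4.9) give

$$\sum_{i\ge1}\partial T_i\le\kappa(\mathcal U)+\omega(1_F)+\lambda\sum_{i\ge1}w(T_i\triangle U_i)\lesssim e .$$

By Lemma 4.2(a), $\kappa\le C(\lambda\kappa+\delta/\lambda)$ with $C$ absolute. Fix $\lambda=\min\{1/200,1/(2C)\}$. Then $\kappa\lesssim\delta$.

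*Step 4. Conclusion.* Apply (4.4) to the lighter of $T_i\cap A$ and $T_i\setminus A$, and sum by Lemma 4.2(b). This gives (4.2). Similarly, since $R_{k+1}=T_0\cap R_1$,

$$\tfrac\lambda4w(R_{k+1})\le\partial R_{k+1}\le\kappa+\omega(1_{R_1^c})\lesssim\delta .$$

Hence $w(T_0)\lesssim\delta$. □

**Theorem 4.1.** *Let $X$ be finite, and let $B$ be a self-adjoint positive semidefinite operator on $L^2(m)$ that satisfies (4.1). Then there are a partition $\mathcal G$ and a function $b\ge0$, constant on its blocks, such that*

$$\|B-bE_{\mathcal G}\|\le C\sqrt{\varepsilon\,m(X)},$$

*where $C$ is an absolute constant.*

*Proof.* Take $\mathcal T$ from Lemma 4.3. For $i\ge1$ let $w_i$ be the restriction of $w$ to $T_i$. Let $Mf$ equal $w_i(f)/w_i(X)$ on $T_i$, and zero on $T_0$.

By (4.2) and the bound on $w(T_0)$, every sign function $\sigma$ satisfies $w(|\sigma-M\sigma|)\lesssim\delta+\omega(\sigma)$. So Lemma 4.1(c) gives $\|Bf-\beta M\tilde f\|_1\lesssim\delta$ for $|f|\le1$. Now $\langle g-Mg,\beta M\tilde f\rangle=0$ for all $g$. By self-adjointness, it follows that $\|B-BM\|\lesssim\delta$. Moreover $B_{\mathcal T}Mg=(B_{\mathcal T}1)Mg$, and $\|B_{\mathcal T}1-\beta\|_1\le\kappa(\mathcal T)$. Therefore

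$$\|B-\beta M\|\lesssim\delta. \tag{4.10}$$

It remains to make $\beta$ constant on the blocks. Let $b_i$ be a $w_i$-median of $\beta$, and let $I=\{i\ge1:b_i\ge\tau\}$. If $b_i<\tau$, then $w(T_i)\le2\tau m(T_i)$. These parts have total weight at most $2\delta$.

Put $u=\beta/b_i$ on $T_i$ for $i\in I$, and $u=0$ elsewhere. By Proposition 1.1(a), $\|[u,B_{\mathcal T}]\|\le\omega(\beta)/\tau\le\delta$. By Proposition 1.1(b) and the bound on $\kappa(\mathcal T)$, the function $v=\varphi(u/2)$ has $\omega(v)\lesssim\delta$. Then (4.10) gives

$$w(|v-Mv|)\le\|\beta v-Bv\|_1+\|Bv-\beta Mv\|_1\lesssim\delta .$$

For $i\in I$, $\varphi(1/2)$ is a $w_i$-median of $v$, and a median minimizes the mean absolute deviation. Also $|v-\varphi(1/2)|\gtrsim\min\{|u-1|,1\}$. Thus

$$\sum_{i\in I}w_i(\min\{|u-1|,1\})\lesssim\delta .$$

For $i\in I$, let $T_i'=T_i\cap\{|u-1|\le\frac12\}$ and $w_i'=b_i1_{T_i'}m$. For the other $i$, let $w_i'=0$. On $T_i'$ we have $|\beta-b_i|\le2\beta|u-1|$. Hence $\sum_i|w_i-w_i'|(X)\lesssim\delta$.

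Let $\mathcal G$ consist of the sets $T_i'$, on which $b=b_i$, and the remaining set, on which $b=0$. The bilinear forms of $\beta M$ and $bE_{\mathcal G}$ are given by the measures

$$\sum_i\frac{w_i\otimes w_i}{w_i(X)}\qquad\text{and}\qquad\sum_i\frac{w_i'\otimes w_i'}{w_i'(X)},$$

with $0/0=0$. The map $\mu\mapsto\mu\otimes\mu/\mu(X)$ has Lipschitz constant at most $3$ in total variation. So $\|\beta M-bE_{\mathcal G}\|\lesssim\delta$, and (4.10) completes the proof. □

*Remark.* Multiplying $B$ by $t$ multiplies $\varepsilon$ by $t^2$ and the distance by $t$. No other power of $\varepsilon$ is therefore possible.

## 5. The Priors with Nearly Linear Bayes Estimates

We return to a general space $X$. Assume that, for some $L\ge1$,

$$\mathbb E\nu(X)^4\le L^4,\qquad\mathbb E[\nu(A)\nu(X)]\le L\,m(A)\quad\text{for all }A. \tag{5.1}$$

Then $m(X)\le L$ and $\|Bf\|_\infty\le2L\|f\|_\infty$. Such an $L$ exists if $\nu(X)$ is bounded, and also for a weighted gamma prior with bounded scale. Our second assumption is that $\nu$ has a pair correlation function:

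$$\text{off the diagonal, }\ \mathbb E(\nu\otimes\nu)\ll m\otimes m. \tag{5.2}$$

This holds for every prior on a countable space, every prior on rate functions, and every completely random prior.

**Definition 5.1.** The *regret of linear estimation* for $f$ is

$$\rho(f)=\inf_{a,h}\mathbb E\{\nu(f)-a-N(h)\}^2-\mathbb E\{\nu(f)-\mathbb E(\nu(f)\mid N)\}^2,$$

where $a$ is a constant and $h$ is bounded. We put $\rho=\sup_A\rho(1_A)$.

Thus $\rho(f)^{1/2}$ is the $L^2$ distance from the Bayes estimate to the linear statistics. It is a seminorm in $f$, and decomposing $f$ into level sets gives $\rho(f)^{1/2}\le2\rho^{1/2}\|f\|_\infty$. Also $\rho\le L^2$.

**Lemma 5.1.** *Assume (5.1), and put $R_f=\mathbb E(\nu(f+Bf)\mid N)-m(f)-N(Bf)$. If $|f|,|g|,|h|\le1$, then $(\mathbb ER_f^2)^{1/2}\le6L\rho^{1/2}$ and*

$$\Big|\int(g\,Bf-f\,Bg)\,Bh\,dm\Big|\le32L^3\rho^{1/2}. \tag{5.3}$$

*Proof.* The variable $R_f$ has mean zero. It is orthogonal to every $N(h)$, because

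$$\operatorname{Cov}(N(Bf),N(h))=\langle Bf,h\rangle+\langle Bf,Bh\rangle=\operatorname{Cov}(\nu(f+Bf),N(h)).$$

Hence $\mathbb ER_f^2=\rho(f+Bf)$. The first bound follows from $|f+Bf|\le3L$.

Let $Q=N(g)N(h)-N(gh)$. The Poisson moment formulas give $\mathbb E(Q\mid\nu)=\nu(g)\nu(h)$ and

$$\mathbb E(N(u)Q\mid\nu)=\nu(u)\nu(g)\nu(h)+\nu(ug)\nu(h)+\nu(g)\nu(uh).$$

Thus $\mathbb E[R_fQ]=D(f,g,h)$. Since $|Q|\le N(X)(N(X)-1)$,

$$\mathbb EQ^2\le\mathbb E[\nu(X)^4+4\nu(X)^3+2\nu(X)^2]\le7L^4 .$$

Now use (1.2), the Cauchy–Schwarz inequality and $12\sqrt7<32$. □

**Lemma 5.2.** *Assume (5.1) and (5.2). There are a $\sigma$-field $\mathcal G$ and a $\mathcal G$-measurable $b\ge0$ with $\|B-bE_{\mathcal G}\|\lesssim L^2\rho^{1/4}$.*

*Proof.* If $\rho=0$, use (5.3) and Lemma 3.1. Otherwise put $\varepsilon=32L^3\rho^{1/2}$ and $\delta=(\varepsilon L)^{1/2}$.

By (5.2), $B=d+K$, where $K$ has a kernel $k\in L^1(m\otimes m)$ and $d$ is multiplication by a bounded nonnegative function. Mass on the diagonal at atoms of $m$ can be included in $K$. We may therefore take $d=0$ at these atoms.

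Choose $0<\theta\le1$ with $8L\theta\le\varepsilon$ and $\theta(1+\|B\|)\le\delta$. Choose $\eta>0$ so that $|k|$ has integral at most $\theta$ over every set of $m\otimes m$-measure at most $\eta\,m(X)$. By martingale convergence there is a finite partition of $X$ into cells with these two properties:

(i) each cell consists of atoms of $m$ or has mass at most $\eta\theta$;

(ii) the averages $d',k'$ of $d,k$ over cells and pairs of cells have total $L^1$ error at most $\theta$.

Let $K'$ have kernel $k'$. On functions constant on cells, $B'=d'+K'$ is the compression of $B$, so it is positive semidefinite. For such $f$ with $|f|\le1$, we have $|B'f|\le2L$ and $\|Bf-B'f\|_1\le\theta$. Hence $B'$ satisfies (4.1) with constant $\varepsilon+8L\theta\le2\varepsilon$. Theorem 4.1 gives a weighted conditional expectation $H$ on the cells with $\|B'-H\|\lesssim\delta$.

Call a block of $H$ small if its mass is at most $\eta$, and large otherwise. Write $X=X_s\cup X_l$ and $H=H_s+H_l$ accordingly. Restrict $B'-H$ to the small diagonal blocks. There $k'$ contributes at most $\theta$, so

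$$\|d'1_{X_s}-H_s\|\lesssim\delta$$

on functions constant on cells.

Next sum $\langle1_S,(B'-H)1_S\rangle$ over the cells $S\subset X_l$ of mass at most $\eta\theta$. The sum is $O(\delta)$ by Proposition 1.1(a). The kernel $k'$ contributes at most $\theta$, and $H$ contributes at most $\theta\|H\|\lesssim\delta$. By (i), this shows that $\int_{X_l}d\,dm\lesssim\delta$.

Combining these bounds gives $\|K'-H_l\|\lesssim\delta$. The kernel of this operator is constant on pairs of cells, so the bound holds on all bounded functions. Hence $\|B-(d1_{X_s}+H_l)\|\lesssim\delta$. The operator $d1_{X_s}+H_l$ has the form $bE_{\mathcal G}$, where $\mathcal G$ is generated by the large blocks and the Borel subsets of $X_s$. □

**Theorem 5.1.** *Let $\Pi$ satisfy (5.1) and (5.2). There is a block gamma prior $\Gamma=\Gamma(m,\mathcal G,b)$, with the same mean as $\Pi$, such that each of the following is at most $CL^2\rho^{1/4}$, where $C$ is an absolute constant:*

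(a) $\displaystyle\sup_{|f|,|g|\le1}\big|\operatorname{Cov}_\Pi(\nu(f),\nu(g))-\operatorname{Cov}_\Gamma(\nu(f),\nu(g))\big|$;

(b) $\displaystyle\sup_{|f|\le1}\mathbb E_\Pi\big|\mathbb E_\Pi(\nu(f)\mid N)-\hat\nu_{\mathcal G,b}(f)\big|$;

(c) $\displaystyle\sup_{|z|\le1}\big|\mathbb E_\Pi z^N-\mathbb E_\Gamma z^N\big|$, *the supremum being over complex functions.*

*Proof.* Take $H=bE_{\mathcal G}$ from Lemma 5.2, and write $\delta=L^2\rho^{1/4}$. We use only the bound $\|B-H\|\lesssim\delta$, which is (a). By Lemma 5.1 and $\rho\le L^2$, we also have $\mathbb E|R_f|\lesssim\delta\|f\|_\infty$.

For (b), put $f_1=f-bE_{\mathcal G}f/(1+b)$. Then $|f_1|\le2$, $f_1+Hf_1=f$ and $\hat\nu_{\mathcal G,b}(f)=m(f_1)+N(Hf_1)$. With $u=(H-B)f_1$,

$$\mathbb E(\nu(f)\mid N)-\hat\nu_{\mathcal G,b}(f)=R_{f_1}+\mathbb E(\nu(u)\mid N)-N(u).$$

The mean absolute value is at most $\mathbb E|R_{f_1}|+2\|u\|_1\lesssim\delta$.

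For (c), put $g=1-z$. Then $\operatorname{Re}g\ge0$, $|g|\le2$, and $|1-tg|\le1$ for $0\le t\le1$. By (1.1),

$$\mathbb E[R_f(1-tg)^N]=\mathbb E\big[\{\nu(f+tgBf)-m(f)\}e^{-t\nu(g)}\big].$$

The left side is $O(\delta\|f\|_\infty)$, also for complex $f$. Replacing $B$ by $H$ on the right changes it by at most $2\|(B-H)f\|_1$. Lemma 2.1 now applies with $\theta=O(\delta)$. □

*Remark.* Taking Fourier coefficients in (c) gives the same bound for every probability $\Pr\{N(A_1)=k_1,\dots,N(A_s)=k_s\}$, whatever the number of disjoint sets. Also, for $0\le f\le1$, the Laplace transforms of $\nu(f)$ under $\Pi$ and $\Gamma$ differ by at most $CL^2\rho^{1/4}$ on $[0,1]$. By tightness, the Lévy distance between these two laws tends to zero with $\rho$, uniformly in $X$, $\Pi$ and $f$ for fixed $L$. Condition (5.2) was used only to reduce to a finite space. We do not know whether it can be dropped.

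The next example shows that the exponent is sharp.

**Example 5.1.** Let $X=\{1,2\}$ and $\nu=\frac12(1+\sigma\xi,\,1-\sigma\xi)$, where $\xi$ is a fair sign and $0<\sigma\le\frac12$. We may take $L=1$. Writing $N=(n_1,n_2)$,

$$\mathbb E(\nu\{1\}\mid N)=\tfrac12+\tfrac\sigma2\tanh\{(n_1-n_2)\operatorname{artanh}\sigma\}.$$

Since $|\tanh y-y|\le|y|^3/3$, we have $\rho\lesssim\sigma^8$.

Under every block gamma prior the two masses have nonnegative covariance, and (2.2) is nondecreasing in $N$ for $f\ge0$. By (2.1), such a prior also satisfies $\Pr\{N=0\}\ge\Pr\{n_1=0\}\Pr\{n_2=0\}$.

Here the covariance is $-\sigma^2/4$. The estimate of $\nu\{1\}$ falls by $\sigma^2/2$ from $N=(0,0)$ to $N=(0,1)$, and both outcomes have probability at least $1/(2e)$. Moreover,

$$\Pr\{n_1=0\}\Pr\{n_2=0\}-\Pr\{N=0\}=e^{-1}\sinh^2(\sigma/2).$$

So each of (a), (b) and (c) is at least a constant times $\sigma^2$ for every block gamma prior. Letting $\sigma\to0$ shows that $1/4$ cannot be replaced by a larger exponent in any of them.

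## 6. Applications

**(a) Priors on Continuous Rate Functions.** Let $X$ be compact and connected. Suppose that $\nu$ has a rate function $\ell$ with respect to a finite measure of full support, where $\ell$ is mean square continuous and $\mathbb E\ell>0$. Then the Bayes estimate is linear only if $\ell=Y\,\mathbb E\ell$ for a single gamma or constant variable $Y$.

Indeed, $B$ has the continuous kernel

$$r(x,y)=\frac{\operatorname{Cov}(\ell(x),\ell(y))}{\mathbb E\ell(x)\,\mathbb E\ell(y)} .$$

By Theorem 3.1, linearity gives $B=bE_{\mathcal G}$, so the right side of (1.2) vanishes. This means that $r(x,y)\{r(x,z)-r(y,z)\}=0$ for all $x,y,z$. Taking $z=x$ shows that $r(x,\cdot)$ has only the values $0$ and $r(x,x)$. By connectedness and symmetry, $r$ is constant. Hence $\ell(x)/\mathbb E\ell(x)$ is the same random variable for all $x$, and its law is given by (2.1).

Thus, for every other covariance of this kind, the Bayes linear estimate fails to be the Bayes estimate under every prior with the given two moments.

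**(b) The Cost of Linear Smoothing.** Let $X$ be a torus and let $m$ be uniform with total mass $\theta$. Suppose that (5.1) holds and that the covariance is translation invariant. The characters are then eigenfunctions of $B$, with eigenvalues $s(j)$, say. Applying (5.3) to the real and imaginary parts of three characters gives

$$\rho^{1/2}\ge\frac{\theta}{256L^3}\,\sup_{j,l}\,s(j+l)\,|s(j)-s(l)|.$$

For example, convolve a gamma random measure of shape $m$ and scale one with a probability kernel $k$. Then $s(j)=|\hat k(j)|^2$, and we may take $L=\theta+3$. If some $s(j)$ lies in $[\frac14,\frac34]$, the choice $l=0$ bounds $\rho$ below by a positive constant depending only on $\theta$. This bound does not depend on the dimension or on how narrow the kernel is.

**(c) Nearly Linear Prediction and the Dirichlet Process.** Let $Y_1,Y_2,\dots$ be independent with law $P$, given a random probability $P$ with mean $P_0$. Assume that, off the diagonal, the law of $(Y_1,Y_2)$ is absolutely continuous with respect to $P_0\otimes P_0$. Fix $\theta>0$. Suppose that for each $A$ there is a bounded $h_A$ such that, for all $j\ge0$,

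$$\Pr(Y_{j+1}\in A\mid Y_1,\dots,Y_j)-\frac{\theta P_0(A)+\sum_{i\le j}h_A(Y_i)}{\theta+j} \tag{6.1}$$

has $L^2$ norm at most $\eta$. Then there is one $\sigma$-field $\mathcal G$ such that, with $h_A=P_0(A\mid\mathcal G)$, the difference (6.1) has $L^1$ norm at most $C(\theta,j)\eta^{1/2}$ for all $A$ and $j$. The resulting rule is that of a Dirichlet process on the blocks of $\mathcal G$. This is a stable form of the characterization of Sariev and Savov (2024).

To prove it, let $\nu=YP$, where $Y$ is independent of $P$ and gamma with shape $\theta$ and scale one. Then (5.2) holds, and (5.1) holds with $L=\theta+3$. If $N$ consists of $j$ points, $\mathbb E(\nu(A)\mid N)$ is $(\theta+j)/2$ times the predictive probability in (6.1). Hence $\rho\le C(\theta)\eta^2$.

Here $B1=1$, so the function $b$ of Lemma 5.2 satisfies $\|b-1\|_1\lesssim L^2\rho^{1/4}$. We may therefore take $b=1$ in the proof of Theorem 5.1. The assertion is part (b) of that theorem restricted to the event $\{N(X)=j\}$, whose probability depends only on $\theta$ and $j$.

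## References

Bellare, M., Coppersmith, D., Håstad, J., Kiwi, M., Sudan, M.: Linearity testing in characteristic two. IEEE Trans. Inform. Theory **42**, 1781–1795 (1996)

Berti, P., Dreassi, E., Leisen, F., Pratelli, L., Rigo, P.: Kernel based Dirichlet sequences. Bernoulli **29**, 1321–1342 (2023)

Blum, M., Luby, M., Rubinfeld, R.: Self-testing/correcting with applications to numerical problems. J. Comput. System Sci. **47**, 549–595 (1993)

Brown, L.D., Farrell, R.H.: All admissible linear estimators of a multivariate Poisson mean. Ann. Statist. **13**, 282–294 (1985)

Clevenson, M.L., Zidek, J.V.: Bayes linear estimators of the intensity function of the nonstationary Poisson process. J. Amer. Statist. Assoc. **72**, 112–120 (1977)

Diaconis, P., Ylvisaker, D.: Conjugate priors for exponential families. Ann. Statist. **7**, 269–281 (1979)

Dytso, A., Fauss, M., Poor, H.V.: The vector Poisson channel: on the linearity of the conditional mean estimator. arXiv:2003.08967 (2020)

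Dytso, A., Poor, H.V.: Estimation in Poisson noise: properties of the conditional mean estimator. IEEE Trans. Inform. Theory **66**, 4304–4323 (2020)

Johnson, N.L.: Uniqueness of a result in the theory of accident proneness. Biometrika **44**, 530–531 (1957)

Kitaev, A.: Almost-idempotent quantum channels and approximate $C^*$-algebras. arXiv:2405.02434 (2024)

Kun, G.: On sofic approximations of Property (T) groups. arXiv:1606.04471 (2016)

Lo, A.Y.: Bayesian nonparametric statistical inference for Poisson point processes. Z. Wahrscheinlichkeitstheorie verw. Gebiete **59**, 55–66 (1982)

Moy, S.-T.C.: Characterizations of conditional expectation as a transformation on function spaces. Pacific J. Math. **4**, 47–63 (1954)

Sariev, H., Savov, M.: Characterization of exchangeable measure-valued Pólya urn sequences. Electron. J. Probab. **29** (2024)
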